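# The Price of Coaching: Minimax Regret for Learning from Hope Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coach demonstrates the *hope action*, which maximizes the learner's score minus a task loss that the learner never sees. Coaching was introduced to make an oracle easier to imitate. We ask how much it reveals about the task loss. For adversarial losses that are linear in $d$ features, we show that the worst-case minimax regret after $N\ge d^3$ demonstrations is $\gamma\sqrt{dN}$ up to logarithms. Here regret is measured in task loss, and $\gamma$ is a Gaussian width of the action set. In particular, on every fixed action set, coaching costs at most a factor $\tilde O(\sqrt d)$ over seeing the entire loss function. This guarantee is false for a learner that sees its own loss. Our algorithm reads only one bit of each demonstration. We prove that this is optimal by constructing exponentially large action sets on which the remaining bits are nearly useless.

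## 1 Introduction

Interactive imitation learning methods such as DAgger [2] ask an oracle to label the states that the learner visits. When the oracle knows things that the learner does not, its most frequent action can be a poor choice for the learner [3]. He, Daumé III and Eisner [1] meet this problem in feature selection, where the oracle knows the class label. They replace the oracle by a coach, which trades the task loss against the learner's current score. Their guarantee is stated in terms of the error of imitating the coach. That error need not vanish, and the guarantee does not say whether the learner approaches the best policy available to it.

A coach differs from an oracle in a second way: its answer depends on scores that the learner controls. The learner can therefore use its policy to put questions to the coach. We determine what the answers are worth. Our algorithm nearly ties two actions and watches which one the coach prefers (Section 3). Two constraints make this difficult. Linear scores can isolate a pair of actions only if they are adjacent vertices of the feature polytope, and the learner must execute the policy that asks the question. We handle both constraints with a Gaussian comparison inequality whose hypothesis involves only the edges of a polytope (Section 3.1).

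One might expect to do much better by reading the whole demonstration. On a cube, for example, one hope action answers $d$ comparisons at once. We show that no such gain is available in general (Section 4). Counting bits cannot prove this, because the hard action sets are exponentially large.

Our main results are Theorem 2 and the matching lower bound, Theorem 3. To our knowledge, they are the first minimax bounds for learning from hope actions. They concern information only, and we do not claim that the algorithm runs in polynomial time.

## 2 Background

Let $\mathcal S$ be a finite set of states with known probabilities $p_s>0$, let $A$ be a finite set of actions, and let $\phi:\mathcal S\times A\to\mathbb R^d$ be a feature map. An action may be a whole trajectory from the start state $s$, as in structured prediction. We identify actions with their feature vectors.

An adversary fixes $\theta_1,\dots,\theta_N$ in a known compact set $\Theta$. The task loss in round $i$ is $L_i(s,a)=\theta_i\cdot\phi(s,a)$. In that round the learner sees an independent state $s_i\sim p$ and then chooses $w_i\in\mathbb R^d$ and $\lambda_i\ge0$, possibly at random. It executes $\hat a_i$ and observes only the hope action $\tilde a_i$, where

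$$\hat a_i=\arg\max_a\ w_i\cdot\phi(s_i,a),\qquad \tilde a_i=\arg\max_a\ \lambda_i\,w_i\cdot\phi(s_i,a)-L_i(s_i,a).$$

These are equations (4) and (5) of [1]. Ties are broken lexicographically in the features. The choice $\lambda_i=0$ gives the oracle, which is privileged because it knows $\theta_i$.

Let $K_s=\operatorname{conv}\phi(s,A)$, and let $K=\sum_sp_sK_s$ be the set of mean feature vectors of randomized policies. The regret against the best policy is

$$\mathrm{Reg}_N=\mathbb E\sum_{i=1}^NL_i(s_i,\hat a_i)-\min_{x\in K}\sum_{i=1}^N\theta_i\cdot x .$$

We write $|x|_M^2=x^\top Mx$. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 2.1 A Coach That Fades

The analysis in [1] keeps $w_i$ bounded and lets $\lambda_i$ decay. No learner of this kind has sublinear regret.

**Proposition 1.** *Consider one state, actions $0,1\in\mathbb R$, and $\Theta=[-1,1]$. If a learner always has $|\lambda_iw_i|<1/2$ for $i>N_0$, then $\mathrm{Reg}_N\ge(N-N_0)/8$ on some loss sequence.*

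*Proof.* Let $\theta_i=0$ for $i\le N_0$. Draw the later losses uniformly from $\{1,-\frac12\}$ in one environment and from $\{-1,\frac12\}$ in another. Each later hope action reveals only the sign of $\theta_i$, so the observations have the same law in both. The mean losses are $\pm\frac14$, so the two expected regrets sum to at least $(N-N_0)/4$. $\square$

### 2.2 Gaussian Width

Let $\mathcal M=\operatorname{conv}\{\theta\theta^\top:\theta\in\Theta\}$. Define

$$\gamma=\max_s\max_{M\in\mathcal M}\ \mathbb E_{Y\sim\mathcal N(0,M)}\max_{y\in K_s}Y\cdot y,\qquad B=\max_s\max_{\theta\in\Theta}\max_{a,b\in K_s}\theta\cdot(a-b).$$

Taking $M=\theta\theta^\top$ gives $B\le\sqrt{2\pi}\,\gamma$. Since $M^{1/2}K_s$ has diameter at most $B$, we also have $\gamma\le B\min\{\sqrt d,\sqrt{2\ln|A|}\}$.

For the upper bound we may assume that $K$ has nonempty interior and that $\Theta$ spans $\mathbb R^d$. Indeed, components of $\theta$ orthogonal to all within-state feature differences are irrelevant, and adjoining a tiny ball to $\Theta$ changes $\gamma$ and $B$ arbitrarily little.

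### 2.3 Tools from Convex Geometry

We use the resolution of Bourgain's slicing problem in its entropy form.

**Theorem 1** (Klartag and Lehec [4, eq. (6)]). *A log-concave random vector in $\mathbb R^k$ with identity covariance has differential entropy at least $-Ck$.*

By the Kiefer–Wolfowitz theorem [5], some positive definite $M_0\in\mathcal M$ satisfies $\theta^\top M_0^{-1}\theta\le d$ on $\Theta$. Hence for every vector $e$,

$$B_e:=\max_{\theta\in\Theta}|\theta\cdot e|\le\sqrt d\,|e|_{M_0}.\tag{1}$$

A centered log-concave real variable $\zeta$ with variance $\sigma^2$ satisfies $\Pr(|\zeta|>t\sigma)\le\exp(1-t)$ [6]. Thus $\mathbb E|\zeta|^k\le3\,k!\,\sigma^k$, and summing the exponential series gives

$$\ln\mathbb E\exp\zeta\le\sigma^2\qquad\text{whenever }\sigma\le1/8.\tag{2}$$

## 3 Learning the Task Loss from a Coach

Let $[a,b]$ be an edge of $K_s$, put $e=a-b$, and let $\Lambda=2+\ln d$. To *query* the edge, draw $U\in[-B_e,B_e]$ from the density

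$$\varrho_e(t)=\frac1{\Lambda\max\{|t|,\,B_e/\sqrt d\}},$$

and use $\lambda=1$ and $w=w_e+Ue/|e|^2$. Here $w_e$ is a linear score maximized over $K_s$ exactly on $[a,b]$. We scale it so that no other vertex can maximize $(w-\theta)\cdot y$ for any $\theta\in\Theta\cup\{0\}$ and any value of $U$.

Almost surely, the learner plays $a$ if $U>0$ and $b$ otherwise, so its mean action is $(a+b)/2$. The coach shows $a$ if $U>\theta\cdot e$ and $b$ otherwise. The estimate

$$\hat\Delta=\big(\mathbf 1\{\hat a=a\}-\mathbf 1\{\tilde a=a\}\big)/\varrho_e(U)$$

is nonzero exactly when $U$ lies between $0$ and $\theta\cdot e$. Integrating over that interval and using (1) gives

$$\mathbb E\hat\Delta=\theta\cdot e,\qquad\mathbb E\hat\Delta^2\le\tfrac\Lambda2\big((\theta\cdot e)^2+|e|_{M_0}^2\big),\qquad|\hat\Delta|\le\Lambda B_e.\tag{3}$$

We also allow the degenerate query $a=b$, which plays the vertex $a$ and returns $\hat\Delta=0$.

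A *plan* assigns to each state a finitely supported distribution over triples $(a,b,u)$, where $[a,b]$ is a query and $u\in\mathbb R^d$. Let $s\sim p$. The plan is *$V$-good for $(x,\Sigma)$* if

$$\mathbb E\,\frac{a+b}2=x,\qquad\mathbb E\,ue^\top=I,\qquad\mathbb E\big[\,|u|_\Sigma^2\,|e|_M^2\mid s\,\big]\le V\quad\text{for all }s\in\mathcal S,\ M\in\mathcal M.\tag{4}$$

The first condition makes the learner act like $x$ on average. The other two make $u\hat\Delta$ an unbiased estimate of $\theta$ with small variance. Lemma 3 below shows that good plans exist with $V=C_3\gamma^2$. Algorithm 1 feeds the estimates to continuous exponential weights [7].

**Algorithm 1** Exponential Weights by Coaching

For $i=1,\dots,N$:

1. Let $x_i,\Sigma_i$ be the mean and covariance of the density on $K$ proportional to $\exp(-\eta\sum_{j<i}\hat\theta_j\cdot y)$.
2. Choose a $V$-good plan for $(x_i,\Sigma_i)$.
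3. For each triple let $\kappa=\max\{1,16\eta\Lambda B_e|u|_{\Sigma_i}\}$, and let $\alpha_s=\mathbb E[\kappa-1\mid s]$. Multiply the triple's probability by $\kappa/(1+\alpha_s)$ and divide its $u$ by the same number.
4. Observe $s_i$, draw $(a,b,u)$ from the modified plan, query $[a,b]$, and set $\hat\theta_i=u\hat\Delta$.

### 3.1 Theoretical Analysis

**Theorem 2.** *For $N\ge2$ and $\eta^2=d\ln N/(2N\Lambda V)$, Algorithm 1 satisfies*

$$\mathrm{Reg}_N\le C\gamma\sqrt{\Lambda dN\ln N}+CB\Lambda d^2\ln N .$$

*In particular, $\mathrm{Reg}_N=\tilde O(\gamma\sqrt{dN})$ for $N\ge d^3$.*

Three special cases follow for $N\ge d^3$.

- If $B\le1$, the regret is $\tilde O(d\sqrt N)$.
- If features and loss vectors have Euclidean norm at most $1$, then $\gamma\le1$ and the regret is $\tilde O(\sqrt{dN})$.
- If actions are paths of length $T$ in a graph with $d$ arcs and arc losses lie in $[0,1]$, then $\gamma\le T\sqrt{2\ln 2d}$ and the regret is $\tilde O(T\sqrt{dN})$. A learner that instead sees the exact cost of its path can be forced to incur $\tilde\Omega(T^{3/2}\sqrt{dN})$ [8].

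The proof rests on the existence of good plans. We first prove the comparison inequality, then a coupling lemma, and combine the two by duality. The function $F$ below will be the dual price of the first constraint in (4).

**Lemma 1.** *Let $P\subset\mathbb R^d$ be a polytope, and let $F$ be affine and nonnegative on $P$. Let $X\sim\mathcal N(0,Q)$ and $Y\sim\mathcal N(0,M)$ with $M\succ0$, and let $\omega>0$ satisfy $\mathbb E\max_{y\in P}Y\cdot y\le\omega$. Suppose that*

$$|a-b|_Q^2\le\big(F(a)+F(b)\big)\,|a-b|_M^2\quad\text{for every edge }[a,b]\text{ of }P.$$

*Then for all $\nu>0$,*

$$\Phi(\nu):=\mathbb E\max_{y\in P}\big(X\cdot y-\nu F(y)\big)\le C_1\omega^2/\nu .$$

*Proof.* By adding a small constant to $F$ and passing to the limit, we may assume $F_0=\min_PF>0$. Translate $P$ so that this minimum is attained at $0$.

*Choosing a scale.* The continuous function $\nu\Phi(\nu)$ tends to $0$ as $\nu\to0$ and to $-\infty$ as $\nu\to\infty$. If it is never positive, we are done. Otherwise fix a maximizer $\nu$ and put $W=\Phi(\nu)>0$. It suffices to show $\nu W\le C_1\omega^2$.

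Maximality gives $\Phi(t\nu)\le W/t$ for all $t>0$. Since $\Phi(\nu/2)\ge W+\nu F_0/2$, we get $\nu F_0\le2W$.

Let $f=\nu(F-F_0)$. For $0<t\le1$ define

$$\tau_t(z)=\max_{y\in P}\big(z\cdot y-tf(y)\big)\ge0,$$

and let $g_t(z)$ be a maximizer. Take $X$ and $Y$ independent. Put $\sigma=W/(4\omega)$, $Z=X+\sigma Y$ and $\Xi=Q+\sigma^2M$. We have $\mathbb E\tau_t(X)=\Phi(t\nu)+t\nu F_0$. Adding $\sigma Y$ cannot decrease this expectation, by Jensen's inequality, and increases it by at most $\sigma\omega$. Therefore

$$\mathbb E\tau_1(Z)\ge W,\qquad\mathbb E\tau_t(Z)\le4W/t.\tag{5}$$

*Moment bounds.* Evaluating the objective of $\tau_{t/2}$ at $g_t$ shows that every maximizer satisfies

$$f(g_t(z))\le(2/t)\,\tau_{t/2}(z).\tag{6}$$

Take a nonzero $y\in P$ and let $t=\min\{1,|y|_\Xi/f(y)\}$. Then $\tau_t(Z)\ge(Z\cdot y-|y|_\Xi)_+$, so (5) gives $c|y|_\Xi\le4W/t$. It follows that $|y|_\Xi^2\le CW(W+f(y))$ on $P$. Together with (5) and (6), this gives the first bound below. The second then follows from (5) and the Gaussian Poincaré inequality, since $\nabla\tau_{1/2}=g_{1/2}$ almost everywhere:

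$$\mathbb E|g_t(Z)|_\Xi^2\le CW^2\ \ \big(t=1,\tfrac12\big),\qquad\mathbb E\tau_{1/2}(Z)^2\le CW^2.\tag{7}$$

*Integration by parts.* Let $\chi(z)=(1-\tau_{1/2}(z)/(LW))_+$ for a constant $L$ chosen below, and let $R=Q-\sigma^2M$. The map $g_1$ is constant on polyhedral cells, one for each vertex of $P$. The cells of $a$ and $b$ share a wall exactly when $[a,b]$ is an edge. On that wall, the outward normal from the cell of $a$ is $(b-a)/|b-a|$.

We have $\mathbb E[X-\sigma Y\mid Z]=R\,\Xi^{-1}Z$. The divergence theorem on each cell therefore gives

$$\mathbb E\big[\chi\,g_1\cdot(X-\sigma Y)\big]=\sum_{\text{edges }e}\rho_e\,e^\top Re+\mathbb E\big[g_1^\top R\,\nabla\chi\big].\tag{8}$$

All functions here are evaluated at $Z$. The weight $\rho_e\ge0$ is $1/|e|$ times the integral, over the wall of $e$, of $\chi$ times the density of $Z$.

Since $-\Xi\preceq R\preceq\Xi$, the bounds (7) show that the last term of (8) is at most $CW/L$. On the left side we use

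$$g_1\cdot(X-\sigma Y)\ge\tau_1-2\sigma\max_{y\in P}Y\cdot y,\qquad\chi\tau_1\ge\tau_1-\tau_{1/2}^2/(LW).$$

The maximum is nonnegative and $0\le\chi\le1$. By (5) and (7), the left side of (8) is thus at least $W/2-CW/L$.

For a large universal $L$, the sum in (8) is therefore positive. So some edge $[a,b]$ has $\rho_e>0$ and $|e|_Q^2>\sigma^2|e|_M^2$. Its wall contains a point where $\tau_{1/2}<LW$, and (6) gives $f(a),f(b)\le2LW$. The hypothesis now yields

$$\frac{W^2}{16\omega^2}=\sigma^2<F(a)+F(b)\le\frac{(4L+4)W}{\nu}.$$

Hence $\nu W\le64(L+1)\omega^2$. $\square$

**Lemma 2.** *Let $\xi$ be a bounded log-concave vector in $\mathbb R^d$ with identity covariance. For every $d\times d$ matrix $H$, there is a standard Gaussian vector $g$, coupled with $\xi$, such that $\mathbb E\,g^\top H\xi\ge c_2\operatorname{tr}H$.*

*Proof.* The trace is at most the sum of the singular values. After rotating $\xi$ and $g$, we may assume that $H$ is diagonal with $H_{11}\ge\dots\ge H_{dd}\ge0$.

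Use the Knothe–Rosenblatt coupling: given $\xi_{<j}$, let $\xi_j=T_j(g_j)$, where $T_j$ is increasing and $g_j$ is a fresh standard Gaussian. Write $h$ for differential entropy. Integration by parts and Jensen's inequality give

$$\mathbb E\,g_j\xi_j=\mathbb E\,T_j'(g_j)\ge\exp\mathbb E\ln T_j'(g_j)=\exp\big(h(\xi_j\mid\xi_{<j})-h(g_j)\big).$$

Apply the AM–GM inequality, the chain rule for entropy, and Theorem 1 to the marginal $\xi_{\le k}$. This gives $\sum_{j\le k}\mathbb E\,g_j\xi_j\ge c_2k$ for every $k$. Summation by parts completes the proof. $\square$

**Lemma 3.** *Let $C_3=8C_1/c_2^2$ and $V=C_3\gamma^2$. If a log-concave density on $K$ has mean $x$ and covariance $\Sigma$, then a $V$-good plan for $(x,\Sigma)$ exists.*

*Proof.* Multiply features by $\Sigma^{-1/2}$, and multiply $\theta$ and $u$ by $\Sigma^{1/2}$. This preserves $\gamma$ and reduces the claim to $\Sigma=I$.

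Let $\mathcal D$ be the compact convex set of families $M_s=M_0+t_sM'_s$ with $M'_s\in\mathcal M$, $t_s\ge0$ and $\sum_sp_st_s=1$. Define the cost of a plan to be $\max_{\mathcal D}\mathbb E|u|^2|e|_{M_s}^2$. Cost at most $V$ implies the third condition of (4), as one sees by concentrating $t$ on one state.

Let $\mathcal V(y,J)$ be the least cost subject to $\mathbb E(a+b)/2=y$ and $\mathbb E\,ue^\top=J$. This function is convex because plans can be mixed. It is also lower semicontinuous, and finite values are attained. To see this, note that by Jensen's inequality one vector $u_e$ per state and edge suffices. If $q_e$ is the probability of that edge, then the cost is lower semicontinuous in the variables $(q_e,q_eu_e)$. Its sublevel sets are compact because $M_0\succ0$.

Suppose that $\mathcal V(x,I)>V$. Then some affine minorant of $\mathcal V$ takes a value $V'>V$ at $(x,I)$. That is, there are a vector $l$ and a matrix $H$ such that every plan satisfies

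$$\max_{\mathcal D}\ \mathbb E\Big[|u|^2|e|_{M_s}^2-2u^\top He+l\cdot\frac{a+b}2\Big]\ge V'+l\cdot x-2\operatorname{tr}H.\tag{9}$$

By the minimax theorem, a single family $(M_s)$ achieves this inequality for all plans.

For this family, let $\beta_s$ be the minimum of the bracket over triples in state $s$. Put $F_s(y)=l\cdot y-\beta_s$ and $F(y)=l\cdot y-\sum_sp_s\beta_s$. Then (9) says

$$V'\le2\operatorname{tr}H-F(x).$$

Degenerate queries show that $F_s\ge0$ on $K_s$. On an edge, the choice $u=He/|e|_{M_s}^2$ shows that

$$|He|^2\le\tfrac12\big(F_s(a)+F_s(b)\big)|e|_{M_s}^2.$$

So Lemma 1 applies to $K_s$ with $Q=H^\top H$ and $\omega^2=(1+t_s)\gamma^2$. The maximum of an affine function over $K=\sum_sp_sK_s$ splits over states. For a standard Gaussian $g$ we obtain

$$\mathbb E\max_{y\in K}\big(g^\top Hy-\nu F(y)\big)\le2C_1\gamma^2/\nu .$$

Substituting the coupled vector $\xi$ of Lemma 2 for $y$ shows that the left side is at least $c_2\operatorname{tr}H-\nu F(x)$. With $\nu=c_2/2$ we get $2\operatorname{tr}H-F(x)\le V$, a contradiction. $\square$

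*Proof of Theorem 2.* We first bound the effect of step 3. Since $(z-1)_+\le z^2/4$, equations (1) and (4) give

$$\alpha_s\le\alpha:=64\eta^2\Lambda^2dV=32\Lambda d^2(\ln N)/N.$$

If $\alpha>1$, the trivial bound $BN$ proves the theorem, so assume $\alpha\le1$.

Step 3 preserves $\mathbb E\,ue^\top$ and at most doubles the second moments in (4). It moves each state's query distribution by at most $\alpha$ in total variation. By (3), conditionally on the past,

$$\mathbb E\hat\theta_i=\theta_i,\qquad\mathbb E|\hat\theta_i|_{\Sigma_i}^2\le2\Lambda V,\qquad\eta|\hat\theta_i|_{\Sigma_i}\le\tfrac18,\qquad\mathbb EL_i(s_i,\hat a_i)\le\theta_i\cdot x_i+\alpha B.$$

Let $\Psi_i$ be the logarithm of the average of $\exp(-\eta\sum_{j\le i}\hat\theta_j\cdot y)$ over $K$. By (2),

$$\Psi_i-\Psi_{i-1}\le-\eta\,\hat\theta_i\cdot x_i+\eta^2|\hat\theta_i|_{\Sigma_i}^2.$$

Let $x^*$ be the best point of $K$, and let $x'$ be the centroid of $(1-1/N)x^*+K/N$. Restricting the average to this body and using Jensen's inequality gives $\Psi_N\ge-d\ln N-\eta\sum_i\hat\theta_i\cdot x'$. Also $\theta_i\cdot(x'-x^*)\le B/N$. Taking expectations,

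$$\mathrm{Reg}_N\le\frac{d\ln N}\eta+2\eta N\Lambda V+B+\alpha BN.$$

Substituting $\eta$ and $\alpha$ finishes the proof. $\square$

**Corollary 1.** *Suppose there is one state, $\Theta=-\Theta$, $d\ge2$ and $N\ge d^3$. Then the regret of Algorithm 1 is at most $C\sqrt d\,\ln d\,(\ln N)^{3/2}$ times the minimax regret of a learner that sees $\theta_i$ after each round.*

*Proof.* Let $M$ attain $\gamma$. By Carathéodory's theorem, $M$ is a convex combination of at most $d(d+1)/2+1\le N/2$ matrices $\theta\theta^\top$. Repeat a vector of weight $q$ exactly $\lceil qN/2\rceil$ times, and pad the list to length $N$. Then $\sum_i\theta_i\theta_i^\top\succeq NM/2$.

Multiply these losses by independent random signs $\epsilon_i$. Every learner has expected loss zero, so its expected regret is $\mathbb E\max_{y\in K}\sum_i\epsilon_i\theta_i\cdot y$. By the contraction principle, replacing the signs by standard Gaussians multiplies this quantity by at most $\sqrt{2\ln2N}$. The regret is therefore at least $\frac\gamma2\sqrt{N/\ln2N}$. Compare this with Theorem 2, using $B\le\sqrt{2\pi}\gamma$. $\square$

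## 4 A Matching Lower Bound

**Theorem 3.** *For all sufficiently large $n$, all $k\ge1$, $d=kn$ and $N\ge kn^3$, there is an instance with $k$ states, $B\le2$ and $\gamma\le\sqrt n$ on which every learner has*

$$\mathrm{Reg}_N\ge c\,\sqrt{ndN}\,/\ln^{13}n$$

*for some loss sequence. This holds even if the learner may execute an action unrelated to its scores.*

Varying $n$ shows that Theorem 2 is tight, up to logarithms, across the range of $\gamma/B$. For $k=1$ the bound is $\tilde\Omega(d\sqrt N)$. That instance has unit loss vectors, features of norm at most $\sqrt d$, and at most $\exp(d)$ actions, so its full-information regret is $O(\sqrt{dN})$. Hence the Euclidean bound and Corollary 1 are also tight.

The construction makes each action exactly optimal for many loss vectors, which we call its colors. We arrange that, whatever the scores, a short list of top-scoring actions covers almost every color. The coach then rarely needs to look beyond the list, and many different losses produce the same demonstration.

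### 4.1 An Action Set with Few Hope Actions

We work in $\mathbb R^n$, and $o(1)$ refers to $n\to\infty$. Put

$$\ell=\ln n,\quad D=n^4,\quad m=\lfloor n/\ell^7\rfloor,\quad\beta=3\ell/\sqrt n,\quad r=m/(100D),\quad n_1=\lceil16/r\rceil.$$

Note that $\beta\sqrt m=o(\ell^{-2})$ and $n_1\ge n^3$.

Fix $v_1,\dots,v_D\in\{\pm n^{-1/2}\}^n$ such that, for all $S\subseteq[D]$ and $x\in\mathbb R^S$,

$$\Big|\,\big|\textstyle\sum_{j\in S}x_jv_j\big|-|x|\,\Big|\le\ell\sqrt{|S|/n}\;|x|,\qquad\tfrac12I\preceq\Gamma:=\tfrac nD\sum_jv_jv_j^\top\preceq2I.\tag{10}$$

Random signs satisfy (10) with high probability. Indeed, the singular values of an $n\times q$ sign matrix lie in $\sqrt n\pm C(\sqrt q+t)$ with probability at least $1-2\exp(-t^2)$ [9, Theorem 4.6.1]. For the first claim, take a union bound with $t^2=8|S|\ell$. For the second, apply the same estimate to the transpose of the full matrix.

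From (10) with $|S|=2$ and $|S|=n$ we get

$$|v_j\cdot v_{j'}|\le\beta\ \ (j\ne j'),\qquad\#\{j:|v_j\cdot x|>\beta|x|\}<n\ \ \text{for every }x.\tag{11}$$

A *color* is one of the $2D$ vectors $\pm v_j$. A point $y$ *has* color $v$ if $v\cdot y=1$. A set of colors is *proper* if it contains no opposite pair.

Let $\varphi$ and $\varphi_1$ be the densities of $\mathcal N(0,\ell^{-2}I_n)$ and $\mathcal N(0,\ell^{-2})$. Consider a proper set $J$ of at most $m$ colors, with Gram matrix $G_J$. Let $\mathrm{vol}_J$ be Lebesgue measure on the flat $\{y:v\cdot y=1\text{ for }v\in J\}$, divided by $\sqrt{\det G_J}$. Define

$$\mu=\sum_J\Big(\frac r{\varphi_1(1)}\Big)^{|J|}\varphi\,\mathrm{vol}_J,$$

where the term of $J$ is restricted to the points with $v\cdot y<1$ for all colors $v\notin J$. Let $\bar\mu$ be the normalization of $\mu$.

Before restriction, $\varphi\,\mathrm{vol}_J$ has total mass equal to the density of $\mathcal N(0,\ell^{-2}G_J)$ at the all-ones vector. By (10), $\|G_J-I\|=o(\ell^{-2})$, so this mass is at most $(2\varphi_1(1))^{|J|}$. Therefore

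$$\mu\le\sum_J(2r)^{|J|}\,\mathcal G_J,\qquad\sum_{|J|=q}(2r)^{q}\le\frac{(m/25)^q}{q!}.\tag{12}$$

Here $\mathcal G_J$ is a Gaussian law on the flat of $J$. It has variance $\ell^{-2}$ in each direction of the flat, and its mean has norm at most $\sqrt{2m}$. The term $J=\emptyset$ shows that $\mu$ has total mass at least $1-2D\exp(-\ell^2/2)\ge\frac12$.

**Lemma 4.** *Let $E=\{y:w\cdot y>t\}$ satisfy $\bar\mu(E)\ge\exp(-m)$, and let $\mathcal C$ be a proper set of $n_1$ colors. A point drawn from $\bar\mu(\cdot\mid E)$ has a color in $\mathcal C$ with probability at least $1/2$.*

*Proof.* We will slide points until they acquire a color, without changing their score. To keep them feasible, we hold fixed a random set of their nearly tight constraints.

*Pinning.* Write $z_j=v_j\cdot y$ and $\psi(z)=\ell^2(|z|-\frac12)_+^2$. Given $y$, form $S\subseteq[D]$ as follows. Include every $j$ with $|z_j|=1$. Include each other $j$ independently with probability $1-\exp(-\psi(z_j))$. We also write $\mu$ for the resulting measure on pairs $(y,S)$. Call a pair *regular* if:

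(a) $y$ has fewer than $m$ colors;

(b) the projection of $y$ onto the span of $w$ and any $100m$ or fewer of the $v_j$ has norm at most $2\sqrt m$;

(c) $S$ contains every $j$ with $|z_j|>3/4$.

By (12), condition (a) fails on measure at most $\exp(-2m)$. For a fixed span in (b), Gaussian concentration bounds the failure probability under each $\mathcal G_J$ by $\exp(-\ell^2m/10)$. There are $\exp(O(m\ell))$ spans, so (b) also fails on measure at most $\exp(-2m)$. Given $y$, condition (c) fails with probability at most $D\exp(-\ell^2/16)$. Irregular pairs with $y\in E$ therefore have measure $o(\mu(E))$.

*Movable colors.* Fix a regular pair, and let $\mathcal H=\{j:|z_j|>1/4\}$, which contains $S$. We have $|\mathcal H|<100m$, since otherwise (b) and (10) would give $\frac14\sqrt{100m}\le(2+o(1))\sqrt m$.

Let $\Pi$ be the orthogonal projection onto the span of $w$ and $\{v_j:j\in S\}$, and let $\Pi^\perp=I-\Pi$. Put $G=\sum_{j\in\mathcal H\setminus S}\psi'(z_j)v_j$. By (10), $|G|\le20\ell^2\sqrt m$.

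Consider the following test vectors: an orthonormal basis of the range of $\Pi$, the vectors $\Pi y$ and $\Pi^\perp G$, and the vectors $\Pi^\perp v_j$ for $j\in\mathcal H$. There are at most $n$ of them. Call a color $v=\pm v_{j_0}$ *movable* if $j_0\notin\mathcal H$ and $|v\cdot x|\le\beta|x|$ for every test vector $x$. By (11), at least $n_1-2n^2\ge n_1/2$ colors of $\mathcal C$ are movable.

*Sliding.* For a movable $v$, both $|\Pi v|$ and $|v\cdot\Pi y|$ are $O(\beta\sqrt m)=o(\ell^{-2})$. Define

$$\delta=\Pi^\perp v/|\Pi^\perp v|^2,\qquad y(z)=y+(z-v\cdot y)\,\delta\quad(-1\le z\le1),$$

so that $v\cdot y(z)=z$. Along this segment, $w\cdot y$ and the pinned values $z_j$, $j\in S$, are constant. Each $z_j$ with $j\in\mathcal H\setminus S$ changes by at most $2\beta$, so it stays inside $(-1,1)$. Each $z_j$ with $j\notin\mathcal H\cup\{j_0\}$ changes by $O(\beta+|\Pi v|)$, so it stays inside $(-\frac12,\frac12)$. Thus $y(1)$ is feasible, has the same score as $y$, and has exactly the colors of $y$ together with $v$.

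Since $\psi'$ is $2\ell^2$-Lipschitz, the sum $\sum_{j\notin S\cup\{j_0\}}\psi(z_j)$ varies along the segment by $O(\beta|G|+m\ell^2\beta^2)=o(1)$. Also

$$|y(z)|^2=\text{const}+(z-v\cdot\Pi y)^2/|\Pi^\perp v|^2=\text{const}+z^2+o(\ell^{-2}).$$

It follows that the weight

$$W(z)=\varphi(y(z))\prod_{j\notin S\cup\{j_0\}}\exp\big(-\psi(v_j\cdot y(z))\big)$$

is proportional to $\varphi_1(z)$ up to a factor $1+o(1)$. In particular,

$$\int_{-1}^1W(z)\,dz\le2W(1)/\varphi_1(1).\tag{13}$$

*Counting.* Fix $v\in\mathcal C$, a color set $J$ disjoint from $\mathcal C$, and a pinned set $S$. These determine $\delta$. Along lines in direction $\delta$, the measure $\mathrm{vol}_J$ factors as $\mathrm{vol}_{J\cup\{v\}}\times dz$. Apply (13) on every line in $E$ that contains a regular pair for which $v$ is movable.

The pinning factors for $j\in S$ are constant on such a line, and the factor for $j_0$ is at most $1$. The endpoint pair $(y(1),S\cup\{j_0\})$ carries the extra weight $r/\varphi_1(1)$. So the regular pairs with $v$ movable have measure at most $2/r$ times the measure of these endpoint pairs.

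Each endpoint lies in $E$ and has $v$ as its only color in $\mathcal C$. Endpoint pairs arising from different triples $(v,J,S)$ are therefore distinct. Let $\mu_0$ be the measure of the regular pairs with $y\in E$ and no color in $\mathcal C$. Summing over all triples gives

$$\tfrac12n_1\,\mu_0\le(2/r)\,\mu(E).$$

Hence $\mu_0\le\mu(E)/4$. Adding the irregular pairs proves the lemma. $\square$

**Lemma 5.** *There is a set $A\subset\mathbb R^n$ of $\lfloor\exp(m/2)\rfloor$ points with the following properties.*

1. *Every $a\in A$ has $|a|\le2\sqrt n/\ell$ and $|v_j\cdot a|\le1$ for all $j$.*
2. *Distinct points of $A$ are at distance at least $\sqrt n/(2\ell)$.*
3. *For every $w$ and $\lambda$, the $2D$ loss vectors $\pm v_j$ produce at most $12\ell n_1$ distinct hope actions.*

*Proof.* Draw the points independently from $\bar\mu$. Under each $\mathcal G_J$, the norm bound fails with probability at most $\exp(-cn)$. The same bound holds for the probability of landing in any fixed ball of radius $\sqrt n/(2\ell)$. Since $m=o(n)$, (12) and a union bound give properties 1 and 2 with probability $1-o(1)$.

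Suppose property 3 fails. Absorb $\lambda$ into $w$, and add $(t,t^2,\dots,t^n)$ to $w$ for a small $t>0$. This reproduces lexicographic tie-breaking and makes all scores distinct. If $a$ is the hope action for the loss $-v$, then no point with a higher score has color $v$, because such a point would beat $a$.

Take the $2n_1$ lowest-scoring hope actions. For each, choose a color $v$ such that the loss $-v$ produces it. These colors contain a proper set $\mathcal C$ of size $n_1$. Thus some hyperplane splits $A$ into two nonempty parts, one of which has at least $10\ell n_1$ points and no color in $\mathcal C$.

The same split is made by the maximum-margin hyperplane of at most $d+1$ points from each part. This follows from Carathéodory's theorem, applied to a closest pair of points of the two convex hulls. Fix $\mathcal C$ and the indices of these points, and condition on their values. This fixes a halfspace $E$, and the other points remain independent.

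At least $q=10\ell n_1-2n-2$ of the other points must fall in $E$, and all that do must avoid $\mathcal C$. (Here the ambient dimension is $n$, so at most $2n+2$ points were fixed.) If $\bar\mu(E)\ge\exp(-m)$, Lemma 4 bounds the probability of this event by $2^{-q}$. Otherwise the probability is at most $(|A|\exp(-m))^q\le2^{-q}$. The total failure probability is at most

$$(2D)^{n_1}\,|A|^{2n+2}\,2^{-q}=o(1).\qquad\square$$

### 4.2 From Few Hope Actions to Large Regret

*Proof of Theorem 3.* Take $k$ equally likely states. State $s$ uses a copy of the set $A$ of Lemma 5 in the $s$-th block of $n$ coordinates. Let $\Theta$ consist of the vectors whose blocks are all colors. Then $B\le2$ and $\gamma\le\sqrt{2\ln|A|}\le\sqrt n$.

*Information in one demonstration.* Given the state and the scores, partition the colors $v$ into classes according to the hope action for the loss $-v$. Let $\bar v_{\mathcal C}$ be the mean of a class $\mathcal C$. By (10), $|\bar v_{\mathcal C}|^2\le2/|\mathcal C|+2\ell^2/n$. Lemma 5 then gives

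$$\sum_{\mathcal C}\frac{|\mathcal C|}{2D}\,|\bar v_{\mathcal C}|^2\le\frac{12\ell n_1}D+\frac{2\ell^2}n\le\iota:=\frac{C\ell^8}n.\tag{14}$$

*The adversary.* Draw $\xi=(\xi_s)_s$ uniformly from $\{\pm1\}^d$, and let $0<\varepsilon\le1/(2\sqrt n)$. Independently across rounds and blocks, let block $s$ of $\theta_i$ equal $-v$ with probability $(1+\varepsilon\,\xi_s\cdot v)/(2D)$. The mean of this block is $-(\varepsilon/n)\Gamma\xi_s$. We may assume that the learner is deterministic.

Let $P_\xi$ be the law of the history $\mathcal F$, and let $\xi^{(j)}$ be $\xi$ with coordinate $j$ flipped. In state $s$, class $\mathcal C$ has probability $\frac{|\mathcal C|}{2D}(1+\varepsilon\,\xi_s\cdot\bar v_{\mathcal C})$, and the factor in parentheses is at least $\frac12$. Bound each round's KL divergence by the $\chi^2$ divergence, and use the chain rule and (14). This gives

$$\sum_{j=1}^d\mathrm{KL}\big(P_\xi\,\|\,P_{\xi^{(j)}}\big)\le8N\varepsilon^2\iota.$$

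By Pinsker's inequality, the expected squared posterior mean of coordinate $j$ is at most twice its mutual information with $\mathcal F$. Conditioning on the other, independent coordinates can only increase that information. By convexity, twice the conditional information is at most $\mathbb E\,\mathrm{KL}(P_\xi\|P_{\xi^{(j)}})$. Therefore

$$\mathbb E\big|\mathbb E[\xi\mid\mathcal F]\big|^2\le8N\varepsilon^2\iota,$$

and the same bound holds for every prefix of the history.

*Regret.* Each state is uniform and independent of the past, and $|\Gamma a|\le4\sqrt n/\ell$ on $A$. By Cauchy–Schwarz, the learner's expected loss in each round is at least

$$-\frac\varepsilon n\cdot\frac{4\sqrt n}\ell\cdot\varepsilon\sqrt{8N\iota/k}.$$

The points $\Gamma a$ are $\sqrt n/(4\ell)$-separated. Sudakov's minoration [9] shows that their Gaussian width is at least $c\sqrt{nm}/\ell$. The contraction principle then gives $\mathbb E\max_a\xi_s\cdot\Gamma a\ge c\sqrt{nm}/\ell^{3/2}$. Comparing the learner with the best policy for $\xi$, we obtain

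$$\mathbb E\,\mathrm{Reg}_N\ge\frac{N\varepsilon}{\ell\sqrt n}\Big(c\sqrt{m/\ell}-4\varepsilon\sqrt{8N\iota/k}\Big).$$

Choose $\varepsilon=c'n\ell^{-8}\sqrt{k/N}$ with a small constant $c'$. This is admissible because $N\ge kn^3$. The bracket is then at least $c\sqrt n/\ell^4$, so the regret is at least $c\,n\sqrt{kN}/\ell^{13}=c\sqrt{ndN}/\ell^{13}$. $\square$

## 5 Related Work

Hope actions come from machine translation [10] and were brought to imitation learning in [1]. McAllester et al. [11] showed that the difference between the predicted and the loss-adjusted action gives the gradient of the task loss in a limit. Our estimate has the same form, with a random threshold that makes it exactly unbiased. AggreVaTe [12] obtains cost-sensitive guarantees from numerical costs. Choudhury and Sodhi [13] constrain a privileged expert to be easier to imitate. Coactive learning [14] and online inverse optimization [15] learn from actions alone, but their guarantees refer to one fixed utility vector. Proposition 1 shows that optimal actions do not suffice when the utility varies.

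Dani, Hayes and Kakade [16] conjectured that bandit feedback costs at most a factor $\sqrt d$ over full information. Shamir [17] showed that the factor can be $d$, and Cohen, Hazan and Koren [8] gave combinatorial counterexamples. Corollary 1 shows that the conjectured factor is correct for coaching, up to logarithms. The benefit of observing loss differences is familiar from two-point feedback [18] and dueling feedback [19]. In those models the learner chooses both points freely, and their lower bounds do not apply to a coach, who may reveal much more than a comparison. Comparisons between neighboring actions also underlie locally observable partial monitoring [20].

Lemma 1 builds on the integration-by-parts proof of the Sudakov–Fernique inequality [9], and on the use of Hessians of smoothed support functions in online learning [21]. Condition (10) is a restricted isometry property [22]. Lemma 5 uses sample compression [23], and Section 4.2 follows the Assouad-type method for interactive estimation under information constraints [24].

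## 6 Conclusion and Future Work

A learner that never sees a loss can compete with the best policy, provided that its coach keeps responding to its scores. The worst-case regret is $\gamma\sqrt{dN}$ up to logarithms, and it is attained by recording only whether the coach agrees with the learner.

Several questions remain. Our lower bound is a worst case over instances of a given width, and we do not know which action sets allow a faster rate. It also relies on the scores being linear. The plans of Lemma 3 come from a convex program over all edges, so an efficient algorithm would need further ideas. Finally, we have not treated short runs with $N<d^3$, or unknown dynamics in which the coach labels one step at a time.

## References

[1] H. He, H. Daumé III, and J. Eisner. Imitation learning by coaching. In *NIPS*, 2012.

[2] S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

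[3] L. Weihs et al. Bridging the imitation gap by adaptive insubordination. arXiv:2007.12173, 2020.

[4] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044, 2024.

[5] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[6] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[7] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

[8] A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. In *COLT*, 2017.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] D. Chiang, Y. Marton, and P. Resnik. Online large-margin training of syntactic and structural translation features. In *EMNLP*, 2008.

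[11] D. McAllester, T. Hazan, and J. Keshet. Direct loss minimization for structured prediction. In *NIPS*, 2010.

[12] S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

[13] S. Choudhury and P. Sodhi. Better than your teacher: LLM agents that learn from privileged AI feedback. arXiv:2410.05434, 2024.

[14] P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. In *ICML*, 2012.

[15] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[16] V. Dani, T. P. Hayes, and S. M. Kakade. The price of bandit information for online optimization. In *NIPS*, 2007.

[17] O. Shamir. On the complexity of bandit linear optimization. In *COLT*, 2015.

[18] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

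[19] Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

[20] D. P. Foster and A. Rakhlin. No internal regret via neighborhood watch. In *AISTATS*, 2012.

[21] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[22] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

[23] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, 1986.

[24] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. In *NeurIPS*, 2023.
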